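\documentclass[onecolumn,aps,prx,10pt]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,physics}
\newcommand{\E}{\mathbb{E}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title{A One-Layer Proof of the Sample Complexity Bound for Robust Shallow Shadows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Shallow random circuits lower the cost of learning long Pauli strings from randomized measurements. Hu \emph{et al.} quantified how much of this gain survives depolarizing noise, by bounding the shadow norm of a contiguous Pauli string and finding the depth that minimizes the bound. Their derivation relies on the asymptotics of operator relaxation and spreading. We give an elementary proof that needs neither. We freeze all layers but the last, average the remaining gates one at a time, and use $5^2<3^3$. The resulting bound is slightly stronger than the original, and it holds at every noise strength on an explicit range of sizes and depths. We also show that if the shadow norm is replaced by the second moment of the noisy estimator, the bound holds with its noise term doubled but fails as written.
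\end{abstract}

\maketitle

\section{Introduction}

Classical shadows predict many properties of a quantum state from one set of randomized measurements~\cite{HKP}. Their cost depends on the randomizing circuit. Single-qubit rotations require of order $3^k$ samples for a Pauli string on $k$ sites, and a few layers of two-qubit gates reduce the base of this exponential when the sites are contiguous~\cite{Akhtar,Bertoni,Ippoliti}.

Establishing this gain at general depth has required a study of operator dynamics. Closed forms are available for one layer~\cite{Akhtar} and two layers~\cite{Arienzo}, and a statistical-mechanics mapping gives noiseless bounds at logarithmic depth~\cite{Bertoni}. Ippoliti \emph{et al.}~\cite{Ippoliti} used Jensen's inequality to reduce the problem to the mean size of the evolved string. They obtained its bulk density from the survival probability of two annihilating random walkers, and estimated its length from the butterfly velocity. Hu \emph{et al.}~\cite{Hu} combined those results with a light-cone estimate of the noise to derive their main theorem, on the sample complexity and optimal depth of robust shallow shadows. Noisy circuits have also been studied by mean-field methods~\cite{Rozon} and cumulant expansions~\cite{Yu}.

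In this work, we prove Theorem~1 of Ref.~\cite{Hu} without analyzing the dynamics. Each gate of the final layer costs a factor of at most $5$, whatever the earlier layers did. This is $\sqrt5\approx2.236$ per site, already below the value $3^{3/4}\approx2.280$ that Jensen's inequality gives after complete relaxation. The one-gate calculation is known from depth-one circuits, both without noise~\cite{Akhtar} and with it~\cite{Rozon}, and the light-cone estimate is that of Ref.~\cite{Hu}. Our contribution is the observation that applying the one-gate calculation conditionally proves the theorem at general depth.

\section{Preliminaries}

We use the model in which the theorem is derived in Appendix~D of Ref.~\cite{Hu}. There are $N$ qubits on a ring of even length or on an open chain. The circuit $U=U_d\cdots U_1$ has $d\ge1$ brickwork layers of independent Haar-random two-qubit gates. An unpaired qubit at the end of a chain receives a Haar-random single-qubit gate. After each layer, depolarizing noise multiplies $X$, $Y$ and $Z$ on every site by $e^{-\lambda}$, where $\lambda\ge0$. We write $\mathcal C_{U,\lambda}$ for the noisy circuit, $|Q|$ for the number of non-identity factors of a Pauli string $Q$, and $\log$ for the natural logarithm.

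The \emph{Pauli weight} of a string $P$ and its \emph{shadow norm} are
\begin{equation}\label{eq:def}
\omega_\lambda(P)=\E_U\Big[\bra{0}UPU^\dagger\ket{0}\,\bra{0}\mathcal C_{U,\lambda}[P]\ket{0}\Big],
\qquad \norm{P}_{\rm sh}^2=\omega_\lambda(P)^{-1},
\end{equation}
where $\ket0$ is the all-zero state. This inverse weight is the quantity that Ref.~\cite{Hu} bounds. Its relation to the variance is discussed in Sec.~\ref{sec:scope}.

The integrand in Eq.~\eqref{eq:def} is linear in $G^{\otimes2}\otimes\overline G^{\otimes2}$ for each gate $G$. This tensor has the same mean over the Clifford group as over the Haar measure (the 2-design property~\cite{Dankert}), so we may take all gates to be uniformly random Cliffords. Such a two-qubit gate fixes $II$. Since the Clifford group acts transitively on the other $15$ strings, it sends each of them to a uniformly random one of the $15$, up to sign.

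Put $Q_0=P$ and $Q_t=U_tQ_{t-1}U_t^\dagger$. Each $Q_t$ is a signed Pauli string, and the noise after layer $t$ multiplies it by $e^{-\lambda|Q_t|}$. Moreover, $\bra0Q_d\ket0^2$ equals $1$ if $Q_d$ is diagonal, meaning that it contains only $I$ and $Z$, and equals $0$ otherwise. This gives the standard formula~\cite{Bertoni,Rozon,Hu}
\begin{equation}\label{eq:path}
\omega_\lambda(P)=\E\Big[e^{-\lambda(|Q_1|+\dots+|Q_d|)}\,\mathbf 1\{Q_d\text{ is diagonal}\}\Big].
\end{equation}

\section{Robust shallow shadow bounds}

\subsection{Sample complexity and optimal depth}

Two effects make Eq.~\eqref{eq:path} small. The first is damping, which is limited by the area of the light cone. The second is the requirement that the final string be diagonal. Once the first $d-1$ layers are fixed, this requirement splits into independent conditions on at most $k/2+d$ gates. Each condition holds with probability at least $3/15$, since $IZ$, $ZI$ and $ZZ$ are all acceptable outputs. These observations lead to the following explicit form of the theorem of Hu \emph{et al.}

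\begin{theorem}[Sample complexity and optimal depth]\label{thm:main}
Let $P_k$ be a Pauli string supported on $k$ contiguous sites, and let $\lambda\ge0$. Define $e^{-\gamma}=(4/5)^2$ and
\begin{equation}
F(d)=(k+d)\qty(\frac34+\frac{e^{-\gamma d}}{d^{3/2}}+\frac{d\lambda}{\log3}),
\qquad R=\frac{k}{3\log3+4k\lambda}.
\end{equation}
(i) If $k\ge41d$, then
\begin{equation}\label{eq:main}
\log_3\norm{P_k}_{\rm sh}^2\le(k+d)\qty(\frac34+\frac{d\lambda}{\log3})<F(d).
\end{equation}
(ii) If $R\ge4$, every positive integer $d^*$ that minimizes $F$ satisfies
\begin{equation}\label{eq:depth}
d^*=\frac1\gamma\qty(\log R-\frac32\log\log R+O(1)),
\end{equation}
with an absolute implied constant. For $k\lambda\ll1$, the leading term expands as
\begin{equation}\label{eq:weak}
\log R=\log\frac{k}{3\log3}-\frac{4k\lambda}{3\log3}+O(k^2\lambda^2).
\end{equation}
\end{theorem}

The whole proof is in Appendix~\ref{app:main}. Reference~\cite{Hu} asserts the bound $F(d)$ for $k\gg d\gg1$ (with $d^{3/2}$ printed as $t^{3/2}$). Part (i) covers that regime and removes the relaxation term. Part (ii) gives the depth formula of Ref.~\cite{Hu} together with its first subleading term, which for $\lambda=0$ appears in Ref.~\cite{Ippoliti}. The hypothesis $R\ge4$ follows from $k\gg d^*\gg1$, as the proof shows. As in the original statement, $d^*$ minimizes the upper bound $F$, and no claim is made that it minimizes the shadow norm itself.

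\subsection{Scope of the bound}\label{sec:scope}

Two further results describe how far the inequality extends. Neither is used to prove Theorem~\ref{thm:main}. The first shows that the ratio $k/d$ is irrelevant once the depth exceeds a small constant, so that either of the hypotheses $k\gg d$ and $d\gg1$ suffices alone.

\begin{proposition}[Strings of any length]\label{prop:all}
If $d\ge9$, then Eq.~\eqref{eq:main} holds for all $k\ge1$ and $\lambda\ge0$.
\end{proposition}

The second concerns the single-shot estimator $\omega_\lambda(P)^{-1}\bra bUPU^\dagger\ket b$, where $b$ is the measured bit string. For Clifford gates, its square is $\omega_\lambda(P)^{-2}\mathbf 1\{Q_d\text{ is diagonal}\}$. Its second moment in any state is therefore
\begin{equation}
V(P)=\omega_0(P)/\omega_\lambda(P)^2 .
\end{equation}
References~\cite{Rozon,Yu} call this quantity the shadow norm. It agrees with Eq.~\eqref{eq:def} at $\lambda=0$ and is larger under noise.

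\begin{proposition}[Second moment]\label{prop:var}
If $k\ge41d$, then
\begin{equation}\label{eq:var}
\log_3V(P_k)\le(k+d)\qty(\frac34+\frac{2d\lambda}{\log3}).
\end{equation}
However, for every sufficiently large $d$ there is an instance with $k=d^2$ and $\log_3V(P_k)>F(d)$.
\end{proposition}

Thus the theorem of Ref.~\cite{Hu} must be read as a bound on the inverse Pauli weight, as in its original derivation. The propositions are proved in Appendices~\ref{app:all} and~\ref{app:var}.

\section{Outlook}

The bound of Hu \emph{et al.} follows from causality and the randomness of a single layer. The proof of part (i) uses nothing about the distribution of the earlier Clifford gates. For the same reason, it cannot detect the further improvement from $5^{k/2}$ toward $2^k$ that relaxation produces~\cite{Ippoliti}. It would be interesting to find an equally short argument for that improvement under noise, and to determine the best noise coefficient in Eq.~\eqref{eq:var}.

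\appendix
\begin{center}\textbf{Supplementary Material}\end{center}

\section{Sample complexity and optimal circuit depth}\label{app:main}

\subsection{Upper bound from the last layer}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Condition on the first $d-1$ layers in Eq.~\eqref{eq:path}. The string $Q_t$ lies in an interval of at most $k+2t$ sites, so
\begin{equation}
|Q_1|+\dots+|Q_{d-1}|\le(d-1)(k+d).
\end{equation}
An interval of $L$ sites meets at most $L/2+1$ gates of a layer. Hence at most $k/2+d$ gates of the last layer receive a non-identity input.

The conditional mean of $e^{-\lambda|Q_d|}\mathbf 1\{Q_d\text{ is diagonal}\}$ is a product over the independent gates of that layer. A gate with identity input contributes $1$. Any other two-qubit gate must output $IZ$, $ZI$ or $ZZ$, and so contributes
\begin{equation}\label{eq:gate}
\frac{e^{-\lambda}+e^{-\lambda}+e^{-2\lambda}}{15}\ge\frac{e^{-4\lambda/3}}5
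\end{equation}
by the AM--GM inequality. (An occupied unpaired qubit contributes $e^{-\lambda}/3$, which is larger.) Since $\frac43(k/2+d)\le k+d$ for $k\ge d$, we obtain
\begin{equation}\label{eq:key}
\omega_\lambda(P_k)\ge e^{-\lambda(d-1)(k+d)}\qty(\frac{e^{-4\lambda/3}}5)^{k/2+d}\ge5^{-(k/2+d)}\,e^{-\lambda d(k+d)}.
\end{equation}
Finally, $5^{k/2+d}\le3^{3(k+d)/4}$ is equivalent to $(625/27)^d\le(27/25)^k$. This holds for $k\ge41d$, because $(27/25)^{41}>23.4>625/27$. Taking logarithms gives Eq.~\eqref{eq:main}.
\end{proof}

\subsection{Minimizing the bound}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
For real $s>0$, $F(s)$ is a convex polynomial plus the strictly convex function $e^{-\gamma s}(ks^{-3/2}+s^{-1/2})$. Its derivative is $F'=a-b/h$, where
\begin{equation}
a(s)=\frac34+\frac{\lambda(k+2s)}{\log3},\qquad b(s)=\gamma(k+s)+\frac{3k}{2s}+\frac12,\qquad h(s)=e^{\gamma s}s^{3/2}.
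\end{equation}
For $1\le s\le k$, the value of $a$ lies between $k/(4R\log3)$ and three times that, while $\gamma k\le b\le3k$. Hence $R/2\le b/a\le14R$ on this interval.

If $R\ge4$, then $k>3R\ge12$, so $h(1)=25/16<R/2$ and $h(k)>14k>14R$. Thus $F'$ vanishes at a unique $s_\lambda\in(1,k)$, where $h=b/a$. Taking logarithms,
\begin{equation}
\gamma s_\lambda+\tfrac32\log s_\lambda=\log R+O(1).
\end{equation}
It follows that $s_\lambda=\Theta(\log R)$ and $\log s_\lambda=\log\log R+O(1)$. By convexity $|d^*-s_\lambda|<1$, which proves Eq.~\eqref{eq:depth}. Equation~\eqref{eq:weak} is the Taylor expansion of $\log R$.
\end{proof}

We add three remarks on part (ii). First, $d^*=O(\log k)$, so part (i) applies at $d^*$ for large $k$. Second, if $R<4$ and $k\ge5$, then $h(5)>14R$, so $d^*\le5$ and the regime $d^*\gg1$ does not occur.

Third, the linear term in Eq.~\eqref{eq:weak} is the actual noise-induced shift of the real minimizer. The function $\phi=\log(b/h)$ does not involve $\lambda$, and $\phi'(s)=-\gamma+O(1/s)$ because $|b'|\le b/s$. Stationarity gives $\phi(s_\lambda)-\phi(s_0)=\log[1+4\lambda(k+2s_\lambda)/(3\log3)]$. By the mean value theorem,
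\begin{equation}
s_\lambda-s_0=-(1+o(1))\,\frac{4k\lambda}{3\gamma\log3}\qquad(k\to\infty,\ k\lambda\to0).
\end{equation}

\section{Strings of any length}\label{app:all}

When $k$ is small compared with $d$, we use the fact that the endpoints of an operator sometimes retreat~\cite{Nahum,Keyserlingk}. On an open chain, we regard an unpaired qubit as a gate whose outer site always carries $I$.

\begin{proof}[Proof of Proposition~\ref{prop:all}]
We claim that a string contained in at most $m\ge1$ consecutive gates of the first layer has depth-$d$ Pauli weight at least
\begin{equation}
A(m,d)=5^{-m}\qty(\frac{61}{125})^{d-1}e^{-\lambda[2md+d(d-1)/3]}.
\end{equation}
For $d=1$ this follows from Eq.~\eqref{eq:gate}. For $d\ge2$, the output of the first layer lies in $2m$ consecutive sites and acquires a damping factor of at least $e^{-2\lambda m}$. These sites are covered by $m+1$ gates of the next layer, and $m$ gates suffice if either end site carries $I$. That event has probability at least $1-(4/5)^2=9/25$ if $m\ge2$, and at least $6/15>9/25$ if $m=1$.

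Put $x=e^{-2\lambda(d-1)}\le1$, so that $A(m+1,d-1)=A(m,d-1)\,x/5$. By induction and the weighted AM--GM inequality $45+16x\ge61x^{16/61}\ge61x^{1/3}$, the weight is at least
\begin{equation}
e^{-2\lambda m}A(m,d-1)\qty(\frac9{25}+\frac{16}{25}\cdot\frac x5)\ge e^{-2\lambda m}A(m,d-1)\,\frac{61}{125}\,x^{1/3}=A(m,d).
\end{equation}
This proves the claim. For $P_k$ we may take $m\le k/2+1$, which gives
\begin{equation}
\omega_\lambda(P_k)^{-1}\le5^{k/2}\cdot5\qty(\frac{125}{61})^{d-1}\cdot e^{\lambda[kd+2d+d(d-1)/3]}.
\end{equation}
The first factor is at most $3^{3k/4}$. The second is at most $3^{3d/4}$ for $d\ge9$: at $d=9$ it is below $1600<3^{27/4}$, and $125/61<3^{3/4}$. The third is at most $e^{\lambda d(k+d)}$ for $d\ge3$.
\end{proof}

\section{Second moment of the noisy estimator}\label{app:var}

The counterexample uses the domain-wall basis of Ref.~\cite{Ippoliti} and a monotonicity argument in the spirit of Ref.~\cite{Deshpande}. It also uses the following consequence of Theorem~1 of Ref.~\cite{Dalzell}. If $W$ is a brickwork circuit of 2-design gates on a ring of $N$ qubits, with $N$ even and depth $T\ge5\log N+4$, then
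\begin{equation}\label{eq:coll}
2^N\,\E\sum_x\abs{\bra xW\ket0}^4\le4.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:var}]
In the proof of Theorem~\ref{thm:main}(i), each nontrivial factor from the last layer is at least $e^{-4\lambda/3}$ times its value at $\lambda=0$. Hence $\omega_\lambda\ge e^{-\lambda d(k+d)}\omega_0$, and so $V\le e^{2\lambda d(k+d)}/\omega_0$. Applying Eq.~\eqref{eq:main} at $\lambda=0$ gives Eq.~\eqref{eq:var}.

For the counterexample, take a ring with
\begin{equation}
k=d^2,\qquad N=2k,\qquad T=\lceil5\log N\rceil+4,\qquad\lambda=\frac{\log3}{d-T}.
\end{equation}
Let $f_j(Q)$ be the Pauli weight of $Q$ for the last $j$ noisy layers. Then $f_j=\Pi_jDf_{j-1}$, where $D$ multiplies by $e^{-\lambda|Q|}$ and $\Pi_j$ averages over the appropriate layer. We may start from $f_0(Q)=3^{-|Q|}$, because appending random single-qubit Cliffords does not change the distribution of the last layer.

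Let $\delta_i(Q)$ indicate that $Q$ carries $I$ at site $i$, and let $\mathcal K$ be the set of nonnegative combinations of the functions $e_S=\prod_{i\notin S}\delta_i$. This set is closed under products and contains $u^{|Q|}=\prod_i[u+(1-u)\delta_i]$ for $0\le u\le1$. It therefore contains $f_0$ and is preserved by $D$. Averaging a gate on sites $i,i'$ fixes $1$ and $\delta_i\delta_{i'}$, and sends each of $\delta_i,\delta_{i'}$ to $\frac15+\frac45\delta_i\delta_{i'}$. So $\Pi_j$ preserves $\mathcal K$ as well.

For $0\le u\le1$, put $L_u(f)=\sum_Qu^{|Q|}f(Q)$, summed over unsigned strings. Then $L_u(e_S)=y^{|S|}$ with $y=1+3u\in[1,4]$. Since $\frac15y^2+\frac45\le y$ on $[1,4]$, averaging a gate cannot increase $L_u$ on $\mathcal K$. Therefore
\begin{equation}
L_u(f_j)\le L_u(Df_{j-1})=L_{ue^{-\lambda}}(f_{j-1}).
\end{equation}
Also $f(P_k)\le4^{-k}L_1(f)$ for $f\in\mathcal K$, because $e_S(P_k)=1$ forces $|S|\ge k$. As $e^{-\lambda(d-T)}=1/3$, we find
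\begin{equation}
\omega_\lambda(P_k)\le4^{-k}L_1(f_d)\le4^{-k}L_{1/3}(f_T).
\end{equation}

Let $W$ denote the last $T$ layers. By Eq.~\eqref{eq:path}, $f_T(Q)$ is at most the noiseless weight for $W$, which depends only on the support of $Q$. Exactly one of the $3^{|Q|}$ strings with that support is diagonal. Parseval's identity and Eq.~\eqref{eq:coll}, applied to $W^\dagger$, now give
\begin{equation}
L_{1/3}(f_T)\le\sum_{Q\text{ diagonal}}\E\bra0WQW^\dagger\ket0^2=2^N\,\E\sum_x\abs{\bra xW^\dagger\ket0}^4\le4.
\end{equation}
Thus $\omega_\lambda(P_k)\le4^{1-k}$, while $\omega_0(P_k)\ge5^{-k/2-d}$ by Eq.~\eqref{eq:key}. As $d\to\infty$,
\begin{equation}
V(P_k)\ge(16/\sqrt5)^{k-o(k)},\qquad3^{F(d)}=(3^{7/4})^{k+o(k)}.
\end{equation}
Since $16/\sqrt5>7>3^{7/4}$, we have $\log_3V(P_k)>F(d)$ for all large $d$.
\end{proof}

\end{document}
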